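\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Deep Preisach Networks:\\ A Representation Theorem Beyond Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which recurrent systems a finite stack of Preisach attention layers can
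approximate with one error bound for inputs of every length. We answer the
question for all recurrences on a compact convex subset of $\R^d$ that are
affine, or nonexpansive in a strictly convex norm. Such systems need not forget
their past. First, the system can be approximated by finite-state machines if
and only if it is \emph{drift-free}: replacing any number of input blocks by
blocks of nearly the same effect changes the state only slightly. Second, it can
be approximated by Preisach networks if and only if it is also rate-independent
and has no subharmonic response. Rate-independence is not needed when tokens are
separated by blanks. For linear recurrent networks the criterion becomes a
spectral gap. For the vector play operator with a symmetric yield set it becomes
a condition on the shape of that set. In particular, finite elastoplastic
structures with the von Mises yield condition are uniform limits of feed-forward
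relay networks, whereas a single Tresca element admits no finite-state
approximation to arbitrary accuracy. No fixed depth suffices, even for the
planar von Mises element.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The approximation theory of sequence models rests largely on fading memory.
Boyd and Chua \cite{BC} showed that an operator which forgets its remote past
can be approximated, uniformly for all time, by linear filters with a polynomial
readout. Similar theorems hold for recurrent networks \cite{GO}.

Hysteresis is the standard example of memory that does not fade. Here the basic
representation theorem is due to Mayergoyz \cite{May}: a scalar rate-independent
operator is a Preisach operator \cite{Pre} exactly when it has the wiping-out
and congruency properties. This describes a single layer of relays.
Frydrych \cite{Fry} recently proposed to stack such layers, with multilayer
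perceptrons (MLPs) between them, in place of attention. One motivation given for
this \emph{Preisach Attention Layer} (PAL) is that Preisach operators are dense
among continuous causal rate-independent functionals. That assertion cannot hold
as stated, because wiping-out passes to limits. It does raise the question of
what takes the place of Mayergoyz's two conditions when the network is deep.

\paragraph{This paper.}
We answer this question for finite-dimensional nonexpansive systems. These lie
at the boundary of the fading-memory regime: two trajectories with the same
input never move apart, but they may stay apart for ever. The class contains
$\tanh$ networks whose recurrent matrix has spectral norm at most one, linear
recurrences with input-dependent matrices and a compact invariant state set, and
the sweeping processes of elastoplasticity. Two conditions again decide the
matter.
\begin{enumerate}
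  \item \textbf{No drift:} small changes to the effects of input blocks do not
    accumulate.
  \item \textbf{No subharmonics:} the response to a periodic input settles to
    the period of that input.
\end{enumerate}
Neither condition mentions relays or finite memory.

\paragraph{Main contributions.}
\begin{enumerate}
  \item We prove that the first condition characterises approximation by
    finite-state machines, and that the two together characterise
    approximation of rate-independent systems by Preisach networks
    (Theorem~\ref{thm:main}). The main step is an induction on the dimension of
    the memory that a long input leaves intact.
  \item For linear recurrent networks we reduce the criterion to a gap in the
    spectrum of the matrix products (Theorem~\ref{thm:linear}).
  \item We prove that finite von Mises structures of any topology satisfy the
    criterion, and determine all symmetric yield sets for which the vector play
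    does (Theorem~\ref{thm:sweep} and Corollary~\ref{cor:mises}).
  \item We show that accuracy $\eps$ can require depth $\Omega(\eps^{-2})$ at
    any width (Proposition~\ref{prop:depth}).
\end{enumerate}

Section~\ref{sec:background} fixes the models. Section~\ref{sec:conditions}
defines the conditions and proves them necessary, and Section~\ref{sec:main}
proves them sufficient. Sections~\ref{sec:linear} and~\ref{sec:plastic} contain
the applications. Earlier work is discussed in Section~\ref{sec:related}.

\section{Background}
\label{sec:background}

\subsection{Preisach Networks}

\begin{definition}[Relay]
For $\alpha\ge\beta$, the relay $\hat\gamma_{\alpha\beta}$ reads a real sequence
$s_1,s_2,\dots$, starting in state $0$. At time $n$ its state becomes $1$ if
$s_n\ge\alpha$. Otherwise it becomes $0$ if $s_n\le\beta$, and is unchanged if
$s_n>\beta$.
\end{definition}

\begin{definition}[Preisach network]
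A multi-head PAL with residual connection feeds linear functionals of its input
to finitely many relays, and adds a linear function of the relay states to the
current input. A \emph{Preisach network} is a finite composition of such layers
and token-wise ReLU MLPs of arbitrary widths. Its \emph{depth} is the number of
PALs. Its output on a word is its output at the last position. A \emph{clocked}
network receives each token $u$ as two tokens, a blank $(0,0)$ followed by
$(u,1)$.
\end{definition}

This is the encoder of \cite{Fry} without position encoding or layer
normalisation. The network is finite and has no feedback between layers. We use
none of the theorems of \cite{Fry}.

\subsection{Nonexpansive Systems}

Let $X\subset\R^d$ be compact and convex and let $U\subset\R^k$ be compact, both
nonempty. A \emph{system} is a recurrence $z_n=f(z_{n-1},u_n)$ with
$f\colon X\times U\to X$ continuous. \emph{We write maps on the right}, so $zx$
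is the image of $z$ under $x$, and $xy$ means $x$ followed by $y$. Put
$\pi(u)=f(\cdot,u)$ and $\pi(u_1\cdots u_n)=\pi(u_1)\cdots\pi(u_n)$. The empty
word gives the identity.

\begin{definition}[Admissible system]
A system is \emph{admissible} if all the maps $\pi(u)$ are $1$-Lipschitz for a
norm $\|\cdot\|$, and either this norm is strictly convex or all the maps are
affine.
\end{definition}

All systems below are admissible. Let $\rho(x,y)=\max_{z\in X}\|zx-zy\|$, and let
$M$ be the closure of $\pi(U^*)$ in this metric. By the Arzel\`a--Ascoli theorem
$M$ is a compact monoid, and
\begin{equation}
  \rho(xy,x'y')\le\rho(x,x')+\rho(y,y').
  \label{eq:sub}
\end{equation}
For an idempotent $e\in M$ we write $K_e=Xe$. This is the fixed set of $e$, so
it is compact and convex (Lemma~\ref{lem:affine}). A \emph{ball of} a convex set
$K$ is a closed ball of the affine hull $\aff K$ that is contained in $K$.

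\subsection{Star-Free Languages}

A language over a finite alphabet $A$ is \emph{star-free} if it is built from
finite languages by concatenation and Boolean operations. We use two classical
theorems. Past temporal formulae are built from letters by Boolean operations
and the operators $\mathsf Y$ and $\since$. The formula $\mathsf Y\theta$ holds
at position $n$ if $n>1$ and $\theta$ holds at $n-1$. The formula
$\theta\since\chi$ holds at $n$ if $\chi$ holds at some $i\le n$ and $\theta$
holds at all of $i+1,\dots,n$.

\begin{theorem}[Kamp; McNaughton and Papert \cite{Kamp,MP}]
\label{thm:kamp}
For every star-free language $P$ there is a past temporal formula that holds at
the last position of a nonempty word exactly when the word lies in $P$.
\end{theorem}

The subsets of a finite monoid $S$ form a finite monoid, so each $T\subset S$
has an idempotent power $T^\omega$. Let $\Sat(S)$ be the least family of
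nonempty subsets that contains the singletons and is closed under products,
nonempty subsets, and the operation $T\mapsto\bigcup_{i\ge0}T^\omega T^i$.

\begin{theorem}[Henckell \cite{Hen}; see \cite{PZ} for the language form]
\label{thm:henckell}
Let $h\colon A^*\to S$ be a morphism onto a finite monoid. Then $A^*$ has a
finite partition into star-free languages $P$ with $h(P)\in\Sat(S)$.
\end{theorem}

\section{Drift and Subharmonics}
\label{sec:conditions}

\subsection{Definitions}

\begin{definition}[Uniform approximation]
A class of sequence models \emph{approximates} a system if, for every $z\in X$
and $\eps>0$, some model in the class has output within $\eps$ of $z\pi(w)$ on
every nonempty $w\in U^*$.
\end{definition}

Besides Preisach networks we consider \emph{finite-state machines}. Such a
machine has a finite state set $Q$, an initial state, an arbitrary transition
map $Q\times U\to Q$, and an output map $Q\to\R^d$. Every recurrent network run
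at fixed finite precision is of this kind.

\begin{definition}
\label{def:conditions}
A system
\begin{enumerate}
  \item is \emph{drift-free} if for every $\eps>0$ there is $\delta>0$ such
    that, for all $n$ and all $x_i,y_i\in M$,
    \begin{equation}
      \max_i\rho(x_i,y_i)\le\delta
      \quad\Longrightarrow\quad
      \rho(x_1\cdots x_n,\;y_1\cdots y_n)\le\eps;
      \label{eq:drift}
    \end{equation}
  \item has \emph{no subharmonics} if $z\pi(w)^n$ converges as $n\to\infty$ for
    all $z\in X$ and $w\in U^*$;
  \item is \emph{rate-independent} if $\pi(uu)=\pi(u)$ for all $u\in U$.
\end{enumerate}
\end{definition}

\begin{remark}[Examples]
Uniform strict contractions satisfy the first two conditions. The map
$z\mapsto-z$ on $[-1,1]$ satisfies the first but not the second. The gated
average $z\mapsto(1-g)z+gv$, with inputs $g,v\in[0,1]$, satisfies the second but
not the first.

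Condition \eqref{eq:drift} allows only perturbations that the system itself can
produce. It does not give stability under noise in the state. For example, the
running maximum $z\mapsto\max(z,u)$ is drift-free, but additive errors in its
state accumulate. So \eqref{eq:drift} does not justify rounding the state after
every step.
\end{remark}

\subsection{Necessity}

\begin{proposition}[Finite memory excludes drift]
\label{prop:nodrift}
A system that is approximated by finite-state machines is drift-free.
\end{proposition}

\begin{proof}
Run in parallel machines of error $\eps$ for the points of a finite $\eps$-net
of $X$. Give the product machine an initial state that is never re-entered, and
let $h(w)$ be the map that $w$ induces on its states. Then $h$ is a morphism
onto a finite monoid $S$, and $h(w)=h(w')$ implies
$\rho(\pi(w),\pi(w'))\le4\eps$.

Let $M_s$ be the closure of $\pi(h^{-1}(s))$. These compact sets cover $M$, have
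diameter at most $4\eps$, and satisfy $M_sM_t\subset M_{st}$. Choose $\delta>0$
smaller than the distance between any two of them that are disjoint. Suppose
$\rho(x_i,y_i)\le\delta$, with $x_i\in M_{s_i}$ and $y_i\in M_{t_i}$. Then there
is $m_i\in M_{s_i}\cap M_{t_i}$. Both $\prod m_i$ and $\prod x_i$ lie in
$M_{s_1\cdots s_n}$, and both $\prod m_i$ and $\prod y_i$ lie in
$M_{t_1\cdots t_n}$. Hence $\rho(\prod x_i,\prod y_i)\le8\eps$.
\end{proof}

\begin{proposition}[Limits of Preisach networks]
\label{prop:limits}
Consider a Preisach network of depth $\ell\ge1$, clocked or not.
\begin{enumerate}
  \item It is a uniform limit of finite-state machines.
  \item For every nonempty $w$, its output on $w^n$ is the same for all
    $n\ge\ell$.
  \item If it is not clocked, its outputs on $u$ and $uu$ agree for every
    token $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The vector of all relay states is determined by its previous value and the
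current token. Given this vector, the output is a continuous function of the
current token. A machine can store the vector together with the cell of a fine
finite partition of $U$ that contains the token.

(2) We claim that the input of layer $i$ is the same in all periods $n\ge i$.
This is clear for $i=1$. If it holds for $i$, each of these periods acts on a
given relay of layer $i$ by the same map of $\{0,1\}$, which is constant or the
identity. The relay therefore has the same state at the ends of all periods
$n\ge i$, and the same output throughout all periods $n\ge i+1$. This proves the
claim, and shows that all relay states agree at the ends of periods $n\ge\ell$.

(3) Repeating an input value does not change a relay. Apply this layer by layer.
\end{proof}

\section{The Representation Theorem}
\label{sec:main}

In Sections~\ref{sec:return}--\ref{sec:induction} the system is drift-free. We
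then may cut an input into blocks and round the effect of each block. To obtain
a finite machine we must repeat this on blocks of blocks, and \eqref{eq:drift}
permits only boundedly many such rounds. We show that each round can be made to
lower a dimension, so that $d$ rounds suffice.

\subsection{Exact Return}
\label{sec:return}

The first lemma is a form of return-point memory. A loop that nearly restores a
full-dimensional set of states restores a smaller set exactly.

\begin{lemma}[Exact return]
\label{lem:return}
Let $e\in M$ be idempotent with $\dim K_e\ge1$, and let $r>0$. There is
$\kappa>0$ with the following property. If $x\in eMe$ moves each point of a ball
$B(b,r)$ of $K_e$ by at most $\kappa$, then $x$ fixes $B(b,r/2)$ pointwise.
\end{lemma}

\begin{proof}
Otherwise take counterexamples $x_n,b_n$ with $\kappa=1/n$, and pass to limits
$x_n\to x$ and $b_n\to b$. Then $x$ fixes the ball $B=B(b,r)$ of $K_e$. Let $n$
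be large and put $y=x_n$. By \eqref{eq:drift}, $\rho(y^i,x^i)\le r/8$ for all
$i\ge1$. So every element of the closure of $\{y^i:i\ge1\}$ moves each point of
$B$ by at most $r/8$. This closure is a compact commutative semigroup, and
therefore contains an idempotent $g$. The convex set $K_g\subset K_e$ contains
$Bg$. By Lemma~\ref{lem:ball} it contains $B'=B(b,7r/8)$.

Since $y$ commutes with $g$, it maps $K_g$ into itself. It is isometric on
$K_g$, because it is nonexpansive and a limit of its powers is the identity
there. By Lemma~\ref{lem:affine} it agrees on $K_g$ with an affine isometry of
$\aff K_e$. Let $T$ be the linear part of this isometry. Comparing the
displacements of opposite points of $B'$ gives $\|T^i-I\|\le1/7$ for all $i$.
The averages $T_N=N^{-1}\sum_{i<N}T^i$ thus have inverses of norm at most $7/6$,
while $T_N(T-I)=(T^N-I)/N\to0$. Hence $T=I$. A translation that maps the compact
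set $K_g$ into itself is trivial. So $x_n$ fixes $B'$, which contains
$B(b_n,r/2)$ for large $n$. This is a contradiction.
\end{proof}

\subsection{Rigid Paths}
\label{sec:rigid}

\begin{definition}[Tame set]
Let $A$ be a finite alphabet and $\tau\colon A^*\to M$ a morphism. The
\emph{diameter} of a language $L$ is $\diam\tau(L)$. A set $W\subset A^*$ is
\emph{tame} if, for every $\eps>0$, it is covered by finitely many regular
languages of diameter at most $\eps$.
\end{definition}

Finite sets are tame. Subsets and finite unions of tame sets are tame, and by
\eqref{eq:sub} so is the concatenation of two tame sets.

Fix $j\ge1$ and a finite directed graph $G$. Suppose each vertex $a$ carries an
idempotent $e_a\in M$ whose image $K_a$ has dimension at most $j$, and each edge
$t\colon a\to a'$ carries an element $\tau(t)\in e_aMe_{a'}$. We regard paths as
words over the edges. For a nonempty path $w$ from $a$ to $a'$, the map
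$\tau(w)=e_a\tau(w)$ sends $K_a$ into $K_{a'}$. The distance $\rho$ between two
such maps equals their uniform distance on $K_a$.

\begin{definition}[Rigid path]
A path $w$ starting at $a$ is \emph{$r$-rigid} if it is empty, or if
$\dim K_a=j$ and $\tau(w)$ is isometric on some ball of $K_a$ of radius $r$.
\end{definition}

Prefixes of rigid paths are rigid, by nonexpansiveness. We shall see that a
rigid path carries its ball through a bounded number of positions, and that
states outside the ball can only move towards it. The positions are recorded as
follows.

\begin{definition}[Frame graph]
A \emph{frame graph} is a finite directed multigraph $\Gamma$ with a graph
morphism to $G$ that satisfies the following condition, where $K_p$ and
$\tau(t)$ are taken from the images in $G$ of a vertex $p$ and an edge $t$.
There are a $j$-dimensional affine space $E\subset\R^d$, a ball $B$ of $E$, and
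bijective affine isometries $\varphi_p\colon E\to\aff K_p$, such that
$B\varphi_p\subset K_p$ for all $p$, and $\varphi_p\tau(t)=\varphi_q$ on $B$ for
every edge $t\colon p\to q$.
\end{definition}

\begin{lemma}
\label{lem:frame}
The set of paths of a frame graph is tame.
\end{lemma}

\begin{proof}
We use induction on the number of edges. The case of no edges is trivial, and we
may delete isolated vertices. By induction, the set $W_0$ of paths that omit
some edge is tame. Call a path a \emph{tour} if it uses every edge and no proper
prefix of it does. A tour is a path in $W_0$ followed by one edge, so the tours
form a tame set. This set is also regular. Every path is a sequence of tours
followed by a path in $W_0$. For each $N$, the paths with fewer than $N$ tours
form a tame set. We show that the part of a path after its first $N$ tours
matters little when $N$ is large.

Put $C_p=K_p\varphi_p^{-1}\subset E$. For an edge $t\colon p\to q$ put
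$g_t=\varphi_p\tau(t)\varphi_q^{-1}\colon C_p\to C_q$. These maps, and their
composites $g_w$ along paths, are nonexpansive and fix $B$ pointwise. Let
$F\supset B$ be the set of points of $\bigcap_pC_p$ fixed by every $g_t$.

Fix $\eps>0$. There is $\gamma>0$ with the following property:
\begin{quote}
$(*)$ If $z\in\bigcup_pC_p$, and for every edge $t\colon p\to q$ there is
$z_t\in C_p$ such that both $z_t$ and $z_tg_t$ are within $\gamma$ of $z$, then
$z$ is within $\eps$ of $F$.
\end{quote}
Indeed, any cluster point of such points $z$ as $\gamma\to0$ belongs to $F$.
Take $\eta$ from Lemma~\ref{lem:fejer} for $B$, $\gamma$ and $D=\diam X$, and
take $N>D/\eta$.

Let $w=w_0w_1$ be a path from $p$, where $w_0$ consists of $N$ tours. Follow a
point $z\in C_p$ along $w$. Its distance from the centre of $B$ is at most $D$
and never increases. During one of the $N$ tours this distance falls by less
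than $\eta$. By Lemma~\ref{lem:fejer}, all points visited during that tour are
within $\gamma$ of the first. By $(*)$, the first is within $\eps$ of a point of
$F$. All later points stay within $\eps$ of that point of $F$, so
\begin{equation}
  \|zg_w-zg_{w_0}\|\le2\eps\qquad\text{for all }z\in C_p.
  \label{eq:tail}
\end{equation}

Cover the paths made of $N$ tours by finitely many regular languages $L$ of
diameter at most $\eps$. After intersecting with regular sets, we may assume
that each $L$ contains only such paths, all with the same endpoints $p,p'$. For
each vertex $q$, concatenate $L$ with the set of paths from $p'$ to $q$. The
result is regular, and has diameter at most $5\eps$ by \eqref{eq:tail}. These
languages cover all paths with at least $N$ tours.
\end{proof}

\begin{lemma}
\label{lem:rigid}
For each $r>0$, the set of $r$-rigid paths of $G$ is tame.
\end{lemma}

\begin{proof}
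Choose $\kappa$ so that Lemma~\ref{lem:return} holds for $r$ and every $e_a$
with $\dim K_a=j$. Cover $M$ by $m$ sets of diameter at most $\kappa$.

Let $t_1\cdots t_n$ be a nonempty $r$-rigid path through vertices
$a_0,\dots,a_n$, with ball $B$. Each $x_i=\tau(t_1\cdots t_i)$, $0\le i\le n$,
is isometric on $B$. It therefore agrees on $B$ with an affine isometry
$\varphi_i\colon\aff K_{a_0}\to\aff K_{a_i}$, which is onto because
$\dim K_{a_i}\le j$.

Suppose $i<l$, $a_i=a_l$ and $\rho(x_i,x_l)\le\kappa$. Then
$\tau(t_{i+1}\cdots t_l)$ lies in $e_{a_i}Me_{a_i}$ and moves each point of the
ball $B\varphi_i$ by at most $\kappa$. By Lemma~\ref{lem:return} it fixes the
concentric ball of half the radius. Hence $\varphi_i=\varphi_l$.

It follows that there are at most $m|G|$ distinct pairs $(a_i,\varphi_i)$, where
$|G|$ is the number of vertices. Take these pairs as vertices, and take as edges
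the distinct triples $((a_{i-1},\varphi_{i-1}),t_i,(a_i,\varphi_i))$. This is a
frame graph, and our path is the image of one of its paths. As graphs with a
morphism to $G$, forgetting $B$ and the isometries, these frame graphs fall into
finitely many isomorphism types. For each type that occurs, the images of its
paths form a tame set, by Lemma~\ref{lem:frame} and because relabelling letters
preserves regularity. The rigid paths lie in the union of these finitely many
sets, together with the empty path.
\end{proof}

\subsection{Induction on Dimension}
\label{sec:induction}

For $0\le j\le d$ define
\[
  I_j=\{xey:\ x,y,e\in M,\ e^2=e,\ \dim K_e\le j\}.
\]
These sets may be empty, but $I_d=M$ because $M$ contains the identity.

\begin{lemma}[Loss of a dimension]
\label{lem:drop}
Let $G$ be as in Section~\ref{sec:rigid}. For every $\delta>0$ there are $r>0$
and $N\ge1$ with the following property. If a path $w$ is a concatenation of $N$
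paths none of which is $r$-rigid, then $\tau(w)$ is within $\delta$ of an
element of $I_{j-1}$.
\end{lemma}

\begin{proof}
Suppose not. For each $n$, partition $M$ into finitely many cells of diameter at
most $1/n$. Take a counterexample $w_n$ with $r=1/n$ and $N$ large. Colour each
pair of its $N+1$ cut points by the ordered pair of vertices at those points and
by the cell containing the value of $\tau$ on the subpath between them. By
Ramsey's theorem there is a monochromatic triangle. Its three cut points lie at
one vertex $a$, and its three subpaths have values $x_n$, $x_n'$ and $x_nx_n'$
in one cell. Thus $x_n\in e_aMe_a$ and $\rho(x_n^2,x_n)\le2/n$. Along a
subsequence, $a$ is constant and $x_n$ converges to an idempotent
$g\in e_aMe_a$. Note that $K_g\subset K_a$.

If $\dim K_g=j$, then $g$ fixes a ball of $K_a$, of radius $s>0$ say. By
Lemma~\ref{lem:return}, $x_n$ fixes a ball of radius $s/2$ for large $n$. The
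corresponding subpath is then $s/2$-rigid. This is impossible for large $n$,
since it has a prefix that is not $1/n$-rigid.

So $\dim K_g\le j-1$. Write $\tau(w_n)=y_nx_ny_n'$. Its distance from
$y_ngy_n'\in I_{j-1}$ is at most $\rho(x_n,g)\to0$, contrary to the choice of
$w_n$.
\end{proof}

\begin{proposition}
\label{prop:tame}
For every finite alphabet $A$ and every morphism $\tau\colon A^*\to M$, the set
$A^*$ is tame.
\end{proposition}

\begin{proof}
We prove this for all $A$ and $\tau$ with $\tau(A)\subset I_j$, by induction on
$j$. Write $\tau(a)=x_ae_ay_a$ with $e_a$ idempotent and $\dim K_{e_a}\le j$.
Let $G$ be the complete directed graph on $A$, with loops, and give the edge
$(a,a')$ the value $e_ay_ax_{a'}e_{a'}$. For $n\ge2$,
\[
  \tau(a_1\cdots a_n)
  =x_{a_1}\,\tau\bigl((a_1,a_2)\cdots(a_{n-1},a_n)\bigr)\,y_{a_n}.
\]
The words with given first and last letters whose path lies in a given regular
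language form a regular language. It therefore suffices to show that the paths
of $G$ form a tame set. If $j=0$, the value of a nonempty path is a constant map
determined by its last vertex, and we are done.

Let $j\ge1$ and $\eps>0$. Take $\delta$ from \eqref{eq:drift}, and take $r,N$
from Lemma~\ref{lem:drop} for $\delta/2$. Call a path \emph{critical} if it is
not $r$-rigid but all its proper prefixes are. By Lemma~\ref{lem:rigid}, the
critical paths form a tame set. Every path is a sequence of critical paths
followed by an $r$-rigid one. Hence every path lies in $W^*W'$, where $W$ is the
set of paths made of $N$ critical paths, and $W'$ is the set of paths made of
fewer than $N$ critical paths followed by an $r$-rigid one. Both $W$ and $W'$
are tame.

Cover $W$ by regular languages $L_c$, indexed by a finite set $C$, each meeting
$W$ and of diameter at most $\delta/2$. By Lemma~\ref{lem:drop} there is
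$\tau'(c)\in I_{j-1}$ within $\delta$ of every element of $\tau(L_c)$. By
induction, $C^*$ is covered by finitely many regular languages of
$\tau'$-diameter at most $\eps$. Substitute $L_c$ for each letter $c$ in these
languages. This gives finitely many regular languages that cover $W^*$. If
$w_i\in L_{c_i}$, then \eqref{eq:drift} gives
\[
  \rho\bigl(\tau(w_1\cdots w_n),\,\tau'(c_1\cdots c_n)\bigr)\le\eps,
\]
so the new languages have diameter at most $3\eps$. Concatenating them with a
cover of $W'$ of diameter $\eps$ gives a finite regular cover of all paths, of
diameter at most $4\eps$.
\end{proof}

\subsection{From Automata to Relays}

The languages just constructed count blocks modulo $N$, which Preisach networks
cannot do. Henckell's theorem removes this counting when the system itself has
no subharmonics.

\begin{lemma}[Star-free partition]
\label{lem:starfree}
Let the system be drift-free with no subharmonics. For every finite $A$, every
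morphism $\tau\colon A^*\to M$ and every $\eps>0$, there is a finite partition
of $A^*$ into star-free languages of diameter at most $2\eps$.
\end{lemma}

\begin{proof}
The sequence $(x^n)$ converges in $M$ for every $x\in M$. For $x=\pi(w)$ this
follows from pointwise convergence and equicontinuity. For general $x$,
\eqref{eq:drift} shows that $(x^n)$ is a limit of such sequences, uniformly in
$n$.

By Proposition~\ref{prop:tame}, $A^*$ has a finite regular cover of diameter at
most $\eps$. Let $h\colon A^*\to S$ be a morphism onto a finite monoid that
recognises all its members. The closures $M_s$ of the sets $\tau(h^{-1}(s))$
have diameter at most $\eps$, and $M_sM_t\subset M_{st}$.

We claim that $\bigcap_{s\in T}M_s\ne\emptyset$ for every $T\in\Sat(S)$. This
holds for singletons and passes to products and subsets. Suppose $x$ lies in the
intersection for $T$, and write $T^\omega=T^m$. If $s\in T^\omega T^i$, then
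$s\in T^{lm+i}$ and so $x^{lm+i}\in M_s$, for every $l\ge1$. Hence
$\lim_nx^n\in M_s$. This limit does not depend on $i$ or $s$, which proves the
claim. Each part of the partition in Theorem~\ref{thm:henckell} therefore has
diameter at most $2\eps$.
\end{proof}

Let $\red(v)$ be the word obtained from $v$ by shortening each run of equal
letters to one letter. The next proof eliminates $\mathsf Y$ by the method of
Peled and Wilke \cite{PW}.

\begin{lemma}[Relay implementation]
\label{lem:relay}
For every star-free $P\subset A^*$ there is a Preisach network that reads the
one-hot letters of a nonempty word $v$ and outputs $\mathbf 1[\red(v)\in P]$.
\end{lemma}

\begin{proof}
For each past temporal formula $\theta$ we compute the binary signal $[\theta]$
whose value at time $n$ is the truth value of $\theta$ at the end of
$\red(v_1\cdots v_n)$. These signals are constant on runs. Letters are given,
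and Boolean operations are computed by ReLU MLPs. For binary signals $s$ and
$s'$, the relay with $(\alpha,\beta)=(3,1)$ and input $1+s+2s'$ outputs
$s\since s'$. Finally,
\[
  [\theta\since\chi]=[\theta]\since[\chi],
  \qquad
  [\mathsf Y\theta]=\bigvee_{a\in A}
     \Bigl(a\wedge\bigl(a\since(\neg a\wedge[\theta])\bigr)\Bigr).
\]
The first identity holds because the signals are constant on runs. The right
side of the second reads $[\theta]$ at the end of the preceding run. Now apply
Theorem~\ref{thm:kamp}.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Representation theorem]
\label{thm:main}
An admissible system is approximated
\begin{enumerate}
  \item by finite-state machines if and only if it is drift-free;
  \item by clocked Preisach networks if and only if it is drift-free and has no
    subharmonics;
  \item by Preisach networks if and only if it is drift-free, has no
    subharmonics and is rate-independent.
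\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Necessity.}
In each case the system is drift-free, by Propositions~\ref{prop:nodrift}
and~\ref{prop:limits}(1). If a network of depth $\ell$ has error $\eps$ for the
initial state $z$, then the points $z\pi(w)^n$ with $n\ge\ell$ are within
$2\eps$ of one another, by Proposition~\ref{prop:limits}(2). As $\eps$ is
arbitrary, the sequence converges. In case (3),
Proposition~\ref{prop:limits}(3) gives $\|z\pi(uu)-z\pi(u)\|\le2\eps$ for all
$z$, $u$ and $\eps$.

\textbf{Quantising the tokens.}
For sufficiency, fix $z$ and $\eps$, and take $\delta$ from \eqref{eq:drift}.
Partition $\R^k$ into congruent half-open cubes so small that
$\rho(\pi(u),\pi(u'))\le\delta$ for $u,u'\in U$ in the same cube. Choose a point
of $U$ in each cube that meets $U$. This gives a finite set $A\subset U$ and a
map $q\colon U\to A$ with $\rho(\pi(w),\pi(q(w)))\le\eps$ for all $w\in U^*$.

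\textbf{Sufficiency in (1).}
By Proposition~\ref{prop:tame}, $A^*$ has a finite partition into regular
languages $P$ of diameter at most $\eps$. Choose $v_P\in P$. A finite-state
machine can determine the part that contains $q(w)$ and output $z\pi(v_P)$. Its
error is at most $2\eps$.

\textbf{Sufficiency in (3).}
A relay with $\alpha=\beta$ is a threshold gate, so one PAL and MLPs compute the
one-hot code of $q(u)$. Take the partition of Lemma~\ref{lem:starfree} for
$\tau=\pi$, and choose $v_P$ in each part $P$. By Lemma~\ref{lem:relay}, a
Preisach network computes
\[
  \sum_P\mathbf 1[\red(q(w))\in P]\;z\tau(v_P).
\]
Rate-independence gives $\tau(\red(q(w)))=\pi(q(w))$, so the error is at most
$3\eps$.

\textbf{Sufficiency in (2).}
Add a blank letter to $A$, and let $\tau$ send it to the identity. The quantised
clocked word has value $\pi(q(w))$. It has no equal adjacent letters, so $\red$
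leaves it unchanged. The same construction applies.
\end{proof}

\section{Linear Recurrent Networks}
\label{sec:linear}

Consider an affine system $z_n=z_{n-1}T(u_n)+b(u_n)$, with states written as row
vectors. This is the form of a selective state-space layer. Passing to $\aff X$,
we assume that $X$ has interior. The system is automatically admissible, for the
norm with unit ball $X-X$. Let $\Sigma\subset\mathbb C$ be the set of all
eigenvalues of all products $T(u_1)\cdots T(u_n)$.

\begin{theorem}[Spectral criterion]
\label{thm:linear}
An affine system is approximated by finite-state machines if and only if $1$ is
not an accumulation point of $\Sigma$. It is approximated by clocked Preisach
networks if and only if, for some $c<1$,
\begin{equation}
  \Sigma\subset\{1\}\cup\{\lambda:|\lambda|\le c\}.
  \label{eq:gap}
\end{equation}
\end{theorem}

\begin{proof}
Regard $M$ as a compact monoid of matrices acting on row vectors $(z,1)$. The
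metric $\rho$ is equivalent to a matrix-norm distance. Powers are bounded, so
all eigenvalues have modulus at most $1$, and those of modulus $1$ are
semisimple. We first show that the system is drift-free exactly when $\Sigma$
does not accumulate at $1$.

\textbf{Accumulation causes drift.}
Let $v_nx_n=\lambda_nv_n$, with $x_n\in M$, complex unit vectors $v_n$, and
$1\ne\lambda_n\to1$. We may assume $x_n\to x$ and $v_n\to v$, so $vx=v$. If the
system is drift-free, then $x_n^i\to x^i$ uniformly in $i$. Hence
$\sup_i|\lambda_n^i-1|=\sup_i\|v_nx_n^i-v_n\|\to0$. But the Ces\`aro means of
$(\lambda_n^i)_i$ tend to $0$, so this supremum is at least $1$.

\textbf{A gap excludes drift.}
Suppose $\Sigma$ does not accumulate at $1$. By continuity of eigenvalues there
is $\gamma>0$ such that no element of $M$ has an eigenvalue $\lambda$ with
$0<|\lambda-1|<\gamma$. Consequently there is $\eta>0$ such that, for
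$e,x\in M$,
\begin{equation}
  e^2=e,\quad x=exe,\quad\rho(x,e)\le\eta\quad\Longrightarrow\quad x=e.
  \label{eq:isolated}
\end{equation}
Indeed, for small $\eta$ all eigenvalues of $x$ on $\im e$ are within $\gamma$
of $1$. They equal $1$, and by semisimplicity $x$ is the identity on $\im e$.

Suppose \eqref{eq:drift} fails for some $\eps<\eta$. The \emph{discrepancy} of a
list of pairs $(x_i,y_i)$ is $\rho(\prod x_i,\prod y_i)$. For each $n$ take a
shortest list with $\rho(x_i,y_i)\le1/n$ and discrepancy greater than $\eps$. By
\eqref{eq:sub}, all its subintervals have discrepancy at most $\eps+1/n$.

Fix a free ultrafilter on the indices $n$. An \emph{interval} $J$ is a choice of
one subinterval in each list. Let $x_J$ and $y_J$ be the ultralimits of the two
products over $J$, and put $D(J)=\rho(x_J,y_J)\le\eps$. Call $J$ \emph{bad} if
$D(J)>0$. The full interval is bad. Choose a bad interval $I$ for which
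$j=\rank y_I$ is largest. Every bad $J\subset I$ has $\rank y_J=j$, since $y_J$
is a factor of $y_I$. We claim that
\begin{equation}
  \ker y_J\subset\ker x_J,\qquad\im x_J\subset\im y_J
  \qquad\text{for every bad }J\subset I.
  \label{eq:kerim}
\end{equation}
For $0<s<D(J)$, let $P_s$ consist of the shortest prefixes of $J$ with
discrepancy at least $s$. These exist for almost all $n$. One pair adds at most
$1/n$ to the discrepancy, so $D(P_s)=s$. Along some sequence $s\to0$, the
matrices $x_{P_s}$ and $y_{P_s}$ have a common limit $p$, and $\rank p\le j$. By
compactness $x_J=px'$ and $y_J=py'$ for some $x',y'\in M$. As $\rank y_J=j$, we
get $\ker y_J=\ker p\subset\ker x_J$. The same argument with suffixes gives the
inclusion of images.

Now take prefixes $P_s$ of $I$, and choose $0<s_1<s_2<\dots<D(I)$ such that
$y_{P_{s_i}}$ converges to some $p$. This $p$ is a left factor of $y_I$, so
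$\rank p\ge j$. Let $J_i=P_{s_{i+1}}\setminus P_{s_i}$. By \eqref{eq:sub},
$D(J_i)\ge s_{i+1}-s_i>0$. Along a subsequence $y_{J_i}\to g$, and $pg=p$. Thus
$g$ has the eigenvalue $1$ with multiplicity at least $j$. By the gap, so does
$y_{J_i}$ for large $i$ in the subsequence. Its fixed space then has dimension
at least $j$ and its rank is $j$, so $e=y_{J_i}$ is idempotent. By
\eqref{eq:kerim}, $x_{J_i}=ex_{J_i}e$. Now \eqref{eq:isolated} gives $D(J_i)=0$,
a contradiction.

\textbf{Subharmonics.}
The powers of all products converge exactly when $\Sigma$ meets the unit circle
at most in $1$. This condition and the gap at $1$ both follow from
\eqref{eq:gap}. Conversely, suppose both hold and \eqref{eq:gap} fails. Then
there are $\lambda_n\in\Sigma$ with $|\lambda_n|<1$ converging to some $\lambda$
of modulus $1$. Choose $i\ge1$ with $|\lambda^i-1|<\gamma$. For large $n$, the
number $\lambda_n^i\in\Sigma$ violates the gap. Theorem~\ref{thm:main} now gives
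both assertions.
\end{proof}

For the gated average $z\mapsto(1-g)z+gv$ with $0\le g\le1$, the theorem says
that the nonzero gate values must be bounded away from zero. A gate that closes
exactly is allowed, even though it destroys fading memory.

\section{Connection to Elastoplasticity}
\label{sec:plastic}

\subsection{Sweeping Processes}

In this section the norm is Euclidean. Let $C(u)\subset X$ be nonempty compact
convex sets that depend continuously on $u\in U$ in the Hausdorff metric. The
discrete \emph{sweeping process} of Moreau \cite{Mor} is the system in which
$\pi(u)$ is the nearest-point projection onto $C(u)$. It is admissible and
rate-independent. The case $C(u)=u+Z$ is the \emph{vector play} with yield set
$Z$.

A compact convex set $Z$ is \emph{locally nonconical} \cite{ASW} if, whenever
$p_n,p,p'\in Z$ and $p_n\to p$, the points $p_n+(p'-p)/2$ lie in $Z$ for large
$n$. Strictly convex sets, polytopes, planar sets and zonoids have this
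property, and a circular cone does not \cite{ASW}. We use a uniform version,
closely related to the regular classes of Vladimirov \cite{Vla}.

\begin{definition}[Nonconical family]
A family of closed convex sets is \emph{nonconical} if for every vector $h\ne0$
there is $\theta>0$ such that, for every member $C$,
\[
  p,p'\in C,\quad\|p-p'-h\|<\theta\quad\Longrightarrow\quad p-h/2\in C.
\]
\end{definition}

By compactness, the translates of a locally nonconical set form a nonconical
family. Directly from the definition, the property is preserved by taking
preimages under a fixed linear map, and by intersecting the members of two
families.

\begin{theorem}[Representation of sweeping processes]
\label{thm:sweep}
\leavevmode
\begin{enumerate}
  \item If the family $\{C(u)\}$ is nonconical, the sweeping process is
    approximated by Preisach networks.
  \item Let $Z=-Z$ be a compact convex set with interior. For the vector play
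    with $U=2Z$ and $X=3Z$, the following are equivalent: it is approximated by
    Preisach networks; it is approximated by finite-state machines; $Z$ is
    locally nonconical.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{No subharmonics.}
This part is classical. A projection $x$ satisfies
\[
  \|zx-z'x\|^2+\|(z-z')-(zx-z'x)\|^2\le\|z-z'\|^2 .
\]
So the difference of two trajectories with the same input has square-summable
increments. Under the input $www\cdots$, compare the trajectory from $z$ with
the trajectory from a fixed point of $\pi(w)$, which exists by Brouwer's
theorem. We get $z\pi(w)^{n+1}-z\pi(w)^n\to0$. A cluster point of $z\pi(w)^n$ is
therefore fixed by $\pi(w)$, and by nonexpansiveness it is the limit.

\textbf{A nonconical family has no drift.}
We confine the error to a polytope, following the method of \cite{DI,Vla}. Fix
$\eps>0$. For each unit vector $\nu$, take $\theta_\nu$ valid for both
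$h=\eps\nu$ and $h=-\eps\nu$. Choose $c_\nu\in(0,\eps)$ and $\mu_\nu>0$ such
that
\[
  \|v\|\le\eps,\quad\ip v\nu>c_\nu-\mu_\nu
  \quad\Longrightarrow\quad\|v-\eps\nu\|<\theta_\nu .
\]
The open sets $\{v:\ip v\nu>c_\nu\}$ cover the sphere of radius $\eps$. Let $H$
index a finite subcover, and put
\[
  \mu=\min_{\nu\in H}\mu_\nu,\qquad
  \Delta=\{v:\ip v\nu\le c_\nu\text{ for all }\nu\in H\}.
\]
The set $\Delta$ is convex, contains $0$ and misses that sphere. So it lies in
the ball of radius $\eps$.

For $x\in M$, $\nu\in H$ and $z,z'\in X$ with $\|z-z'\|\le\eps$, we claim that
\begin{equation}
  \ip{zx-z'x}\nu>c_\nu-\mu
  \quad\Longrightarrow\quad
  \ip{zx}\nu\le\ip z\nu\ \text{ and }\ \ip{z'x}\nu\ge\ip{z'}\nu .
  \label{eq:sign}
\end{equation}
If $x$ is the projection onto $C(u)$, the hypothesis implies that
$zx-\eps\nu/2$ and $z'x+\eps\nu/2$ lie in $C(u)$. The conclusion is then the
variational inequality for the projection. The conclusion also implies
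$\ip{z-z'}\nu>c_\nu-\mu$, so \eqref{eq:sign} extends to products by induction
from the last factor backwards. It extends to limits because its hypothesis is
open and its conclusion is closed.

Now let $x,y\in M$ with $\rho(x,y)\le\mu/2$, and let $z-z'\in\Delta$. Suppose
$\ip{zx-z'y}\nu>c_\nu$ for some $\nu\in H$. Then \eqref{eq:sign} applies to both
$x$ and $y$, and gives $\ip{zx-z'y}\nu\le\ip{z-z'}\nu\le c_\nu$, a
contradiction. Hence $zx-z'y\in\Delta$. Iterating from $z=z'$ proves
\eqref{eq:drift} with $\delta=\mu/2$. Part (1) follows from
Theorem~\ref{thm:main}.

\textbf{A conical point causes drift.}
For part (2), it remains to show that the play drifts if $Z$ is not locally
nonconical. In that case there are $p_n\to p$ in $Z$ and a vector $h$ with
$p+h\in Z$ and $p_n+h/2\notin Z$ for all $n$. Put $m=p+h/2$. The span of the
outer normals to $Z$ at points within $\gamma$ of $m$ decreases with $\gamma$,
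so it equals a fixed subspace $V$ for all small $\gamma>0$.

Let $q_n$ be the projection of $p_n+h/2$ onto $Z$, and let
$\nu_n=p_n+h/2-q_n\ne0$. Then $q_n\to m$, so $\nu_n\in V$ for large $n$. Also
\[
  \ip{\nu_n}{h/2}=\|\nu_n\|^2+\ip{\nu_n}{q_n-p_n}>0 .
\]
Thus $h\notin V^\perp$. Next, $m+\xi\in Z$ for all small $\xi\in V^\perp$. To
see this, let $q$ be the projection of $m+\xi$ onto $Z$. Then
$\nu=m+\xi-q\in V$, and $0\ge\ip\nu{m-q}=\|\nu\|^2$. Since also $m\pm h/2\in Z$,
convexity shows that a small positive multiple $v$ of the orthogonal projection
of $h$ onto $V$ satisfies
\[
  0\ne v\in V,\qquad m\pm v\in Z .
\]

Let $\gamma$ be small. The vector $v$ is a linear combination of outer normals
at points within $\gamma$ of $m$. Divide this combination by a large integer and
repeat it that many times. We obtain points $0=z_0,z_1,\dots,z_n=v$ with
\[
  \|z_i-t_iv\|\le\gamma,\qquad z_{i-1}-z_i=\sigma_i\nu_i .
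\]
Here $t_i\in[0,1]$, $\sigma_i=\pm1$, and $\nu_i$ is an outer normal at a point
$q_i\in Z$ within $\gamma$ of $m$. Define two inputs by
\[
  u_i=z_i-\sigma_iq_i,\qquad u_i'=t_iv-\sigma_im .
\]
By symmetry, $\sigma_i\nu_i$ is an outer normal at $\sigma_iq_i$, so
$z_{i-1}\pi(u_i)=z_i$. On the other hand $\pm u_i'\in Z$, so $\pi(u_i')$ fixes
$0$. We have $\|u_i-u_i'\|\le2\gamma$, so both inputs lie in $U$ for small
$\gamma$. They lead from $0$ to $v$ and to $0$ respectively. Since $v$ does not
depend on $\gamma$ and $\pi$ is uniformly continuous on $U$, condition
\eqref{eq:drift} fails.
\end{proof}

\subsection{Von Mises and Tresca}

In Moreau's formulation, the residual stress $z$ of a finite elastic--perfectly
plastic structure under loads $u$ follows a sweeping process in the energy norm;
see \cite{Rac} for the case of spring networks. For springs and von Mises
elements the sets have the form
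\begin{equation}
  C(u)=\{z:\ \|T_iz+S_iu\|\le k_i,\ i=1,\dots,m\},
  \label{eq:mises}
\end{equation}
with $T_i$ and $S_i$ linear. The component of $z$ in $\bigcap_i\ker T_i$ never
changes, so we factor it out and the sets become bounded. We assume the
safe-load condition that the inequalities are strictly feasible for each
$u\in U$. Then $C(u)$ is continuous in $u$, and we take for $X$ any compact
convex set containing all the $C(u)$.

\begin{corollary}
\label{cor:mises}
Every sweeping process of the form \eqref{eq:mises} is approximated by Preisach
networks. The vector play with the Tresca yield set
\[
  Z=\{\sigma\in\R^{3\times3}:\ \sigma=\sigma^\top,\ \operatorname{tr}\sigma=0,\
      \lambda_{\max}(\sigma)-\lambda_{\min}(\sigma)\le2\}
\]
and inputs in $2Z$ is not approximated by finite-state machines.
\end{corollary}

\begin{proof}
The sets \eqref{eq:mises} are intersections of linear preimages of translates of
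fixed balls, so they form a nonconical family.

For the Tresca set, work modulo multiples of the identity matrix. The matrices
$p=\operatorname{diag}(1,0,-1)$ and $p'=\operatorname{diag}(1,1,-1)$ lie in $Z$.
Let $p_n\in Z$ be $p$ rotated through the angle $1/n$ in the plane of the first
two axes. The matrix $p_n+(p'-p)/2$ has the eigenvalue $-1$. Its quadratic form
at the rotated first axis is $1+\frac12\sin^2(1/n)>1$. So it lies outside $Z$,
and $Z$ is not locally nonconical. Apply Theorem~\ref{thm:sweep}.
\end{proof}

The first assertion needs no condition on the topology of the structure. One
network serves all loading histories in $U$, however long and however finely
sampled. The second uses rotation of the principal axes. With fixed axes the
Tresca set is a hexagon, and its play is approximated by Preisach networks.

\subsection{Depth Cannot Be Bounded}

\begin{proposition}[Depth lower bound]
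\label{prop:depth}
Consider the planar vector play whose yield set is the unit disc, with initial
state $(-1,1)$. Every Preisach network of depth $\ell\ge1$, clocked or not, has
uniform error at least $1/(2\sqrt{1+8\ell})$.
\end{proposition}

\begin{proof}
Let $w$ be the input $(1,0)$ followed by $(-1,0)$. The state is projected
alternately onto two unit discs that touch at the origin. After $i$ projections,
let $\theta_i$ be the angle between the state and the origin, seen from the
centre of the current disc. Then $\theta_0=\pi/2$, the state has height
$\sin\theta_i$, and
\[
  \cot\theta_{i+1}=\frac{2-\cos\theta_i}{\sin\theta_i},
  \qquad
  \cot^2\theta_{i+1}-\cot^2\theta_i=2+2\tan^2(\theta_i/2)\in[2,4].
\]
So the height after $w^\ell$ is at least $(1+8\ell)^{-1/2}$, and the height
after $w^n$ tends to $0$. By Proposition~\ref{prop:limits}(2), the network gives
the same output for all $n\ge\ell$.
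\end{proof}

In particular, a single PAL has error at least $1/6$ on this system, whatever
its number of heads and its readout. Deep networks make the error arbitrarily
small, by Theorem~\ref{thm:sweep}.

\section{Related Work}
\label{sec:related}

\paragraph{Approximation for all time.}
The theorems of \cite{BC,GO} assume fading memory. The approximately bisimilar
finite models of \cite{PGT} assume incremental asymptotic stability, which also
makes the initial state fade. Theorem~\ref{thm:main} allows permanent memory of
continuous quantities, and its conditions are necessary as well as sufficient.

\paragraph{Representation of hysteresis.}
Mayergoyz's theorem \cite{May} concerns one layer with scalar input, and the
sequel \cite{Fry2} to \cite{Fry} studies the extremum stack of such a layer.
Neural networks containing hysteresis units have been used for identification
\cite{Far}. Rachinskii \cite{Rac} gave sufficient geometric conditions for a
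spring network with one scalar load to equal a Prandtl--Ishlinskii operator, and
noted that general networks can have loops that do not close.
Corollary~\ref{cor:mises} covers every topology and any finite number of loads,
by allowing depth and uniform approximation.

\paragraph{Continuity of sweeping processes.}
The question of when the vector play is uniformly continuous goes back to
Krasnosel'skii and Pokrovskii \cite{KP}. Vladimirov \cite{Vla} proved
equicontinuity for regular classes of convex sets, which include polyhedral and
uniformly strictly convex classes and their intersections. Our verification of
\eqref{eq:drift} adapts that method, and the related one of Dupuis and Ishii
\cite{DI}, from perturbations of the moving set to perturbations of whole input
blocks. The contribution of Theorem~\ref{thm:sweep} is the passage from this
geometry to finite memory and to relay networks.

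\paragraph{Automata and compact semigroups.}
The link between cascades of flip-flops and star-free languages is classical
\cite{KR,MP}, and Lemma~\ref{lem:relay} is a version of it. The same languages
are recognised by masked hard-attention transformers \cite{YCA}. The reasoning
in Lemma~\ref{lem:starfree} is close to the use of reducibility by Almeida and
Kl\'ima \cite{AK}. These results start from finite or profinite monoids, whereas
Proposition~\ref{prop:tame} produces finite automata from a continuity
hypothesis. Images of zero-dimensional compact semigroups were studied by Lau
\cite{Lau}, and Lawson's semilattices \cite{Law} show that compactness and
idempotence alone do not give finite approximations. Approximation of
probabilistic automata by finite ones is treated by Paz \cite{Paz}. The
eigenvalues near $1$ in Theorem~\ref{thm:linear} play a role similar to the
leaks of \cite{FGO}.

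\section{Conclusion}

For finite-dimensional nonexpansive systems, absence of drift is exactly the
condition for approximation with finite memory. If the system is also
rate-independent and has no subharmonics, that memory can be organised as a
feed-forward network of relays. These conditions can be read from the spectrum
of a linear recurrence and from the yield set of a symmetric vector play.

\paragraph{Open questions.}
\begin{enumerate}
  \item \emph{Other norms.} Does Theorem~\ref{thm:main} hold for nonlinear maps
    that are nonexpansive in the maximum norm? Fixed sets need not be convex
    there, and our induction does not apply.
  \item \emph{Size.} The proof uses compactness and gives no upper bound on
    width or depth. Is depth $O(\eps^{-2})$ enough for the planar von Mises
    play?
  \item \emph{Continuous media.} Which elastoplastic bodies with infinitely
    many degrees of freedom are uniform limits of Preisach networks?
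\end{enumerate}

\section*{Broader Impact Statement}

This work is theoretical. It shows that some material laws have finite-memory
surrogates that stay accurate under arbitrarily long loading, and that others do
not. It does not show that training will find such a surrogate when one exists.

\appendix

\section{Auxiliary Lemmas for Section~\ref{sec:main}}

These are standard facts of convex geometry. Strict convexity, or affinity of
the maps, enters the proof of Theorem~\ref{thm:main} only through
Lemmas~\ref{lem:affine} and~\ref{lem:fejer}.

\begin{lemma}
\label{lem:affine}
The fixed set of every $x\in M$ is convex. If $x$ is isometric on a convex set
$K\subset X$, it agrees on $K$ with an affine isometry defined on $\aff K$.
\end{lemma}

\begin{proof}
Both claims are clear for affine maps. In a strictly convex norm, $(1-t)p+tq$ is
the only point within $t\|p-q\|$ of $p$ and within $(1-t)\|p-q\|$ of $q$, for
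$t\in[0,1]$. So a nonexpansive map that preserves the distance between $p$ and
$q$ is affine on the segment $[p,q]$. Both claims follow.
\end{proof}

\begin{lemma}
\label{lem:ball}
Let $K$ be a compact convex subset of an affine space $E$, and let $0<\kappa<r$.
If every point of a ball $B(b,r)$ of $E$ is within $\kappa$ of $K$, then
$B(b,r-\kappa)\subset K$.
\end{lemma}

\begin{proof}
Suppose $p\in B(b,r-\kappa)\setminus K$. There is a linear functional $\lambda$
of norm $1$ on the direction space of $E$ with $\lambda(p-q)>0$ for all
$q\in K$. Take a unit vector $v$ in that space with $\lambda(v)=1$. Then
$p+\kappa v$ lies in $B(b,r)$ and has distance greater than $\kappa$ from $K$.
\end{proof}

\begin{lemma}
\label{lem:fejer}
Let $B$ be a ball of positive radius and centre $b$ in an affine space $E$, and
let $D,\gamma>0$. There is $\eta>0$ with the following property. Let $C$ be
convex with $B\subset C\subset E$, and let $g\colon C\to E$ be nonexpansive and
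fix $B$ pointwise. Assume that $g$ is affine or the norm is strictly convex. If
$z\in C$, $\|z-b\|\le D$ and $\|zg-b\|\ge\|z-b\|-\eta$, then
$\|zg-z\|\le\gamma$.
\end{lemma}

\begin{proof}
If $g$ is affine, it fixes all of $C$. In the strictly convex case, the point
$z'=zg$ satisfies $\|z'-p\|\le\|z-p\|$ for all $p\in B$. The pairs $(z,z')$ with
this property and $\|z-b\|\le D$ form a compact set. So it suffices to show that
$\|z'-b\|=\|z-b\|$ forces $z'=z$ for such a pair. If $z\in B$, take $p=z$.
Otherwise let $p$ be the point where the segment $[b,z]$ leaves $B$. Then
\[
  \|z'-b\|\le\|z'-p\|+\|p-b\|\le\|z-p\|+\|p-b\|=\|z-b\|,
\]
with equality throughout. By strict convexity, $z'-p$ is a positive multiple of
$p-b$. Its length is $\|z-p\|$, so $z'=z$.
\end{proof}

\end{document}
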